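# A Strict Depth Hierarchy and Near-Optimal Layer Reduction for Tree Structured Group Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree structured group Lasso (TGL) penalizes each feature through several layers of nested groups, and each added layer has called for new solvers and screening rules. Could a model with fewer layers do the same job on a larger, freely designed set of features? We measure the quality of such a simulation by its distortion, the worst-case factor between the dual feasible sets of the two models. For designs of full column rank, we show that every layer matters. An explicit TGL with $d+1$ layers and $p$ features forces distortion $\Omega(p^{1/(4d)}/(d^2\log(2dq)))$ on every model with $d$ layers and $q$ features, nested or not. A similar bound holds for Gaussian designs with far more features than samples. Conversely, a **Hi**erarchical **P**runing method (HiP) reduces any tree to $d$ layers without adding features, with distortion $O(p^{1/(4d)}\log^2p)$. On every tree, for designs of full column rank, its distortion is within $O(\log^6p\log q)$ of the best possible with $q$ features. Finally, for overlapping group Lasso with at most two groups per feature, the worst-case distortion of simulation by trees of polynomial size and any depth is $p^{1/8}$ up to logarithmic factors.

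## 1 Introduction

Tree structured group Lasso (TGL) [13, 25] encodes a hierarchy among features by a weighted sum of Euclidean norms over nested groups. Call the largest number of groups that contain one feature the number of *layers*. Lasso and group Lasso have one layer, sparse group Lasso has two, and TGL may have any number.

Algorithms have followed this progression. Safe screening, which discards features certified to have zero coefficients, was developed first for one layer [7, 21] and then for two [22, 17]. Wang and Ye [23] reached arbitrary trees with MLFre, whose hierarchical projection is dual to the proximal recursions of [12, 15]. They named overlapping groups, studied in [14, 2], as the next target.

However, it is not evident that these models are really different. A penalty can be simplified by enlarging the design. The latent group Lasso, for instance, is a one-layer model on duplicated columns [11]. If a similar device turned every TGL into a two-layer model of moderate size, multi-layer methods would be dispensable. If it turned overlapping groups into trees, MLFre would already cover them.

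In this paper we determine how far such reformulations can go. The simulating model may use any $q$ columns, and it only has to reproduce $\lambda_{\max}$, the parameter value at which the solution becomes zero, within a factor $D$ for every response. The following upper bounds hold for all designs, and the lower bounds hold for designs of full column rank.

- **Every layer matters** (Theorem 6). Simulating a certain tree with $d+1$ layers by $d$ layers with constant $D$ takes $\exp(\Omega_d(p^{1/(4d)}))$ features. A separation also holds for Gaussian designs with $p\gg N$.
- **Pruning is nearly optimal on every tree** (Theorem 9). With polynomially many features, no choice of features and groups beats HiP by more than a polylogarithmic factor. For fixed $d$, the worst-case distortion is $p^{1/(4d)+o(1)}$.
- **Depth cannot replace crossing groups** (Theorem 11). Simulating two-layer overlapping models by trees of polynomial size costs $p^{1/8+o(1)}$ in the worst case. Two layers achieve this, and more layers do not improve the exponent.

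When the simulator is a Lasso, our question is the classical one of approximating a convex body by a polytope [4]. For one layer of groups, a lower bound follows from standard concentration of measure. We know of no earlier lower bound against two or more layers on an arbitrary design. The comparisons of hierarchical and latent penalties in [18, 24] concern specific pairs of norms. Andoni et al. [1] show that all symmetric norms embed into products of top-$k$ norms of constant depth and polynomial dimension, which makes a collapse of depth plausible. Depth separations are known for monotone threshold circuits [10] and for exact representation by convex ReLU networks [3]. Our setting differs in that a Lasso of exponential size approximates every model, so the obstruction must involve both depth and size.

There are two main technical difficulties. First, the simulator mixes features with arbitrary signs and splits a subgradient among its layers nonlinearly. We average this splitting into a fixed routing and apply a pigeonhole principle to the layers (Sections 3 and 4). Second, an irregular tree need not contain a regular hard instance. We design the pruning so that its failure produces the obstruction that the lower bound needs (Section 5). Section 6 treats crossing groups. All proofs are in the supplement.

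**Notation**: We write $\|\cdot\|$ for the $\ell_2$ norm, $[p]=\{1,\dots,p\}$, and $\beta_G$ for $\beta$ with the entries outside $G$ set to zero. The entrywise product is $\circ$. Squares and square roots of vectors are taken entrywise. The dual of a norm $\phi$ is $\phi^\circ$. The letters $C$ and $c$ denote positive absolute constants.

## 2 Basics

We begin with the class of models.

**Definition 1.** *A model consists of a design $\mathbf X\in\mathbb R^{N\times p}$ and a penalty $\phi(\beta)=\sum_vw_v\|\beta_{G_v}\|$, where the groups $G_v$ are nonempty and cover $[p]$, and $w_v>0$.*

(i): *The model has $d$ layers if every feature lies in at most $d$ groups.*

(ii): *It is tree structured if any two groups are nested or disjoint. The groups are then the nodes of a forest.*

The associated problem is
$$\min_\beta\ \tfrac12\|\mathbf y-\mathbf X\beta\|^2+\lambda\phi(\beta).$$
We use the following standard duality facts, which [23] derives for trees. We have $\phi^\circ(\mathbf z)\le1$ exactly when $\mathbf z=\sum_v\xi_v$ with $\xi_v$ supported on $G_v$ and $\|\xi_v\|\le w_v$. The norm $\phi^\circ$ is a nondecreasing function of the absolute values of the coordinates. With the dual feasible set $\mathcal F=\{\theta:\phi^\circ(\mathbf X^T\theta)\le1\}$,
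$$\mathbf X\beta^*(\lambda)=\mathbf y-\lambda\mathbf P_{\mathcal F}(\mathbf y/\lambda),\qquad \lambda_{\max}(\mathbf y)=\phi^\circ(\mathbf X^T\mathbf y).\tag{1}$$
Here $\mathbf P_{\mathcal F}$ is the Euclidean projection, and $\lambda_{\max}$ is the smallest $\lambda$ for which $0$ is a solution.

**Definition 2.** *A model $(\mathbf X',\psi)$ with $\mathbf X'\in\mathbb R^{N\times q}$ simulates $(\mathbf X,\phi)$ with distortion $D$ if, for some $s>0$,*
$$\lambda_{\max}(\mathbf y)\le s\,\lambda'_{\max}(\mathbf y)\le D\,\lambda_{\max}(\mathbf y)\quad\text{for all }\mathbf y\in\mathbb R^N.$$

Equivalently, $\mathcal F'\subseteq\mathcal F\subseteq D\mathcal F'$ after rescaling $\psi$. By (1), distortion $1$ means that the rescaled model gives the same fitted values for all $\mathbf y$ and $\lambda$. The matrix $\mathbf X'$ may depend on $\mathbf X$ and $\phi$ in any way.

If $\mathbf X$ has full column rank, choose $\mathbf R$ with $\mathbf X^T\mathbf R=\mathbf I$ and put $\mathbf M=s\mathbf X'^T\mathbf R$. A simulation then gives
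$$\phi^\circ(\mathbf z)\le\psi^\circ(\mathbf M\mathbf z)\le D\,\phi^\circ(\mathbf z)\quad\text{for all }\mathbf z\in\mathbb R^p.\tag{2}$$

## 3 Comparing Models via Routing

Let $\psi$ be a penalty with $d$ layers on $q$ features, with groups $G_u$ and weights $w_u$. A *routing* is a family $f_{ju}\ge0$ that vanishes unless $j\in G_u$ and satisfies $\sum_uf_{ju}=1$ for every $j$. The *congestion* of $\mathbf x\in\mathbb R^q_+$ is
$$\operatorname{cong}(\mathbf x)=\min_f\max_u\ w_u^{-2}\sum_jf_{ju}x_j.$$
This flow quantity appears in [16, 18]. For a matrix $\mathbf M$ with $q$ rows, a vector $\mathbf a\ge0$, and independent uniform signs $\sigma$, define
$$\Psi(\mathbf a)=\mathbb E_\sigma\,\psi^\circ\big(\mathbf M(\sigma\circ\sqrt{\mathbf a})\big),\qquad Q(\mathbf a)=\operatorname{cong}\big((\mathbf M\circ\mathbf M)\mathbf a\big).$$
The classical device of averaging over signs removes the cancellations in $\mathbf M$ at a logarithmic price.

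**Lemma 3.** *The following hold.*

(i): $\psi^\circ(\mathbf z)^2\le\operatorname{cong}(\mathbf z^2)\le d\,\psi^\circ(\mathbf z)^2$.

(ii): $Q(\mathbf a)/(2d)\le\Psi(\mathbf a)^2\le2\ln(2q)\,Q(\mathbf a)$.

(iii): *Let $g_{iju}\ge0$ vanish unless $j\in G_u$, and let $\sum_ug_{iju}\ge1$ for all $i,j$. Then*
$$Q(\mathbf a)\le\max_u\ w_u^{-2}\sum_{i,j}g_{iju}M_{ji}^2a_i.$$

Part (iii) allows us to route each entry of $\mathbf M$ separately.

## 4 A Depth Hierarchy via Pigeonholing the Layers

We now state an inequality that every model with $d$ layers satisfies. It compares two kinds of inputs, both defined by the following structure.

**Definition 4.** *Let $b\ge2$ be an integer. A $b$-witness of height $d$ is a rooted tree with positive masses $m_v$, whose leaves all have level $d$ and are identified with distinct coordinates. The root has level $0$. The children of each non-leaf node $v$ are partitioned into $b^2$ bundles, each of total mass $m_v/b$. These are arranged in $b$ slots of $b$ bundles each.*

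(i): *A probe of level $\ell\in\{0,\dots,d\}$ is a vector $\mathbf a=\sum_vm_v\mathbf e_{i(v)}$, where $v$ runs over the nodes of level $\ell$ and $i(v)$ is a leaf in the subtree of $v$.*

(ii): *The random vector $\mathbf h$ is drawn as follows. Select the root. In each slot of each selected node, independently choose a uniform bundle and select its nodes. Put $h_i=m_i$ on the selected leaves and $h_i=0$ elsewhere.*

**Theorem 5.** *Let $\psi$ have $d$ layers and $q$ features, nested or not. For every matrix $\mathbf M$ and every $b$-witness of height $d$, with probability at least $3/4$,*
$$\Psi(\mathbf h)\le\frac{6d\ln(2dq)}{\sqrt b}\ \max_{\text{probes }\mathbf a}\Psi(\mathbf a).$$

The reason is that probes have $d+1$ levels, while an entry of $\mathbf M$ can use only $d$ groups. Some group must therefore serve that entry at two levels. The level closer to the root limits the load that one bundle can put on the group. The deeper level limits the average load. Together, the two limits give a concentration bound.

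### 4.1 Complete Trees

Let $T(b,d)$ be the complete tree with levels $0,\dots,d$ and $b^2$ children per non-leaf node. Its $b^{2d}$ leaves are single features, and its weights are $w_v=|G_v|^{1/4}$. It has $d+1$ layers.

**Theorem 6.** *Let $d\ge1$ and $b\ge2$. Consider simulators with $d$ layers and $q$ features, nested or not.*

(i): *Let $\phi$ be given by $T(b,d)$, so that $p=b^{2d}$. If $\mathbf X$ has full column rank, every simulator has distortion*
$$D\ge\frac{p^{1/(4d)}}{6d(d+1)\ln(2dq)}.$$

(ii): *For the same $\phi$, let $\mathbf X=\mathbf I$ and $\lambda=1$. If the fitted values of the two models differ by at most $p^{-1/4}\|\mathbf y\|/16$ for every $\mathbf y$, then*
$$q\ge\frac1{2d}\exp\left(\frac{p^{1/(4d)}}{12d(d+1)}\right).$$

(iii): *Let $b^{2d}\le N/4$. Let $\phi$ be given by any number of disjoint copies of $T(b,d)$, with $p$ features in total, and let $\mathbf X$ have independent standard Gaussian entries. With probability at least $1-e^{-N/32}-2/p$, every simulator has distortion*
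$$D\ge\frac{\sqrt b}{48d(d+1)\ln(2p)\ln(2dq)}.$$

In part (iii), $\sqrt b$ can be taken of order $N^{1/(4d)}$ while $p$ is any fixed power of $N$.

**Remark 1.** *The exact test underlying MLFre asks whether $\theta$ lies in the interior of the feasible set $\mathcal F$ of a subtree. Suppose that we replace it by membership in a set $\mathcal F'\subseteq\mathcal F$ defined by a model with $d$ layers. For the subtree in part (i), and any $D$ below the stated bound, the replacement fails on some point of $\mathcal F/D$.*

## 5 Layer Reduction via Hierarchical Pruning

We turn to an arbitrary tree structured penalty $\phi$ on $p$ features. Put $L=\lfloor\log_2p\rfloor+1$. We develop HiP in three steps.

**Step 1** We bring the forest into a normal form.

**Step 2** We give a recursion that either reaches $d$ layers or yields a witness.

**Step 3** We take the first parameter for which the recursion succeeds.

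### 5.1 A Normal Form

Part (i) of the next lemma combines heavy paths [19] with dyadic blocking of nested sums [9].

**Lemma 7.** *There are tree structured penalties $\phi_1$ and $\phi_2$ on the same features, each with $L$ layers and with weights that are powers of two, such that the following hold.*

(i): $\phi_1\le\phi\le4\phi_1$.

(ii): $\phi_2\le\phi\le4L\phi_2$, *and the weights of $\phi_2$ strictly decrease from parent to child.*

For the rest of this section we work in the forest of $\phi_2$ and call $m_v=w_v^2$ the mass of $v$. The total mass of a downward path is at most twice the mass of its first node.

### 5.2 The Recursion

Let $b\ge2$ be a power of two and put $B=2Lb$. A node $x$ in the subtree of $v$ is *large* (for $v$) if $m_x>m_v/B$, and *small* otherwise.

**Algorithm 1** $\mathrm{Prune}(v,k)$: reduce the subtree of $v$ to $k$ layers.

1. If $k=0$, fail.
2. Let $Z$ be the largest connected subtree rooted at $v$ such that $\mathrm{Prune}(u,k-1)$ fails for every small $u\in Z$. It contains all large nodes. Set $Z'\leftarrow Z$.
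3. Visit the large nodes $x$ from the bottom up. If the small nodes of $Z'$ below $x$ have total mass less than $Bm_x$, remove $x$ and its remaining descendants from $Z'$. The removed nodes form the *piece* of $x$.
4. If $v\in Z'$, fail.
5. For each piece, with top $x$, let $H_x$ be the set of features whose lowest node in $Z$ belongs to that piece. Output each nonempty $H_x$ with weight $w_x$.
6. For each $u\notin Z$ whose parent is in $Z$, also output the groups of $\mathrm{Prune}(u,k-1)$.

**Lemma 8.** *Let $d\ge1$.*

(i): *If $\mathrm{Prune}(v,d)$ succeeds at every root, the output is a tree structured penalty $\phi_3$ with $d$ layers, and $\phi_3\le\phi_2\le3L\sqrt b\,\phi_3$.*

(ii): *If it fails at some root, there is a $b$-witness of height $d$ on the features with the following properties. Every probe satisfies $\phi_2^\circ(\sqrt{\mathbf a})\le1$. With probability at least $1/2$, $\phi_2^\circ(\sqrt{\mathbf h})\ge1/(5L\sqrt d)$.*

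### 5.3 Near-Optimality on Every Tree

HiP runs Algorithm 1 at every root with $k=\min(d,L)$ and $b=2,4,8,\dots$. It stops at the first value $b_*$ for which all roots succeed, and returns $\phi_3$ together with the number $D_d=12L^2\sqrt{b_*}$.

**Theorem 9.** *Let $\phi$ be a tree structured penalty on $p$ features, given as a forest of distinct groups, and let $d\ge1$. HiP takes $p\cdot\mathrm{polylog}(p)$ operations, and the following hold.*

(i): *For every design $\mathbf X$, the $d$-layer model $(\mathbf X,\phi_3)$ simulates $(\mathbf X,\phi)$ with distortion $D_d\le17L^2p^{1/(4d)}$.*

(ii): *If $\mathbf X$ has full column rank, every simulator with $d$ layers and $q$ features, nested or not, has distortion*
$$D\ge\frac{c\,D_d}{L^6\ln(2q)}.$$

**Corollary 10.** *In the worst case over tree structured models with $p$ features, the following hold.*

(i): *For fixed $d$ and a budget of $q$ features with $p\le q\le\exp(p^{o(1)})$, the optimal distortion with $d$ layers is $p^{1/(4d)+o(1)}$.*

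(ii): *Polylogarithmic distortion with quasi-polynomially many features requires $\Omega(\log p/\log\log p)$ layers, and $O(\log p/\log\log p)$ layers suffice.*

**Remark 2.** *Unlike screening, pruning changes the estimator. Theorem 6 shows that a change is unavoidable unless the design grows exponentially.*

## 6 Simulating Crossing Groups by Trees

The simplest model with crossing groups arranges $p=n^2$ features in a square and takes the rows and columns as groups, with unit weights. We call it the *grid model* and assume that $n$ is a perfect square. Up to logarithmic factors, it is the hardest two-layer model for trees.

**Theorem 11.** *The following hold.*

(i): *Every model with two layers and $p$ features is simulated by a tree structured model with two layers and $O(p^2)$ features, with distortion at most $Cp^{1/8}\sqrt{\ln(2p)}$. All new columns are copies of original columns.*

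(ii): *For the grid model with a design of full column rank, every tree structured simulator with $q$ features and any number of layers has distortion*
$$D\ge\frac{c\,p^{1/8}}{\ln^{5/2}(2q)}.$$

The proof borrows two ideas from the dense subgraph problem: splitting by degrees and neighborhoods [8], and a planted block of side $\sqrt n$ [5].

## 7 Conclusion

We have shown that the number of layers of a group penalty cannot in general be traded for a moderate number of extra features. For trees with designs of full column rank, HiP computes the cost of removing layers up to polylogarithmic factors, and the worst-case exponent is $1/(4d)$. For two layers of crossing groups, the cost of passing to a tree has exponent $1/8$. Hence hierarchical projection cannot be extended to general overlaps by a small reformulation that preserves the dual feasible set.

These results concern what the models can represent. They are not lower bounds on running time or statistical risk. Three questions remain open: the exact number of features needed at constant distortion, whether the exponent $1/8$ persists when features lie in more than two groups, and the analogous hierarchy for $\ell_\infty$ group norms.

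# Supplement

We use two standard probability bounds. If $Y$ is a sum of independent variables in $[0,1]$, then $\mathbb Ee^Y\le e^{(e-1)\mathbb EY}$, and so
$$\Pr(Y>2\,\mathbb EY+t)\le e^{-t}.\tag{3}$$
If $Y_1,\dots,Y_q$ are linear combinations of independent uniform signs, each of variance at most $1$, then
$$\mathbb E\max_j|Y_j|\le\sqrt{2\ln(2q)}.\tag{4}$$

## A Proof of Lemma 3

(i) Given a routing $f$, the vectors $\xi_u=(f_{ju}z_j)_j$ sum to $\mathbf z$ and satisfy $\|\xi_u\|^2\le\sum_jf_{ju}z_j^2$. This proves the first inequality.

Conversely, write $\mathbf z=\sum_u\xi_u$ with $\xi_u$ supported on $G_u$ and $\|\xi_u\|\le\psi^\circ(\mathbf z)w_u$. For each $j$, take $f_{ju}$ proportional to $\xi_{uj}^2$, choosing arbitrarily if all of these vanish. Since $z_j^2\le d\sum_u\xi_{uj}^2$, we get $f_{ju}z_j^2\le d\,\xi_{uj}^2$. Summing over $j$ proves the second inequality.

(ii) Let $\mathbf Y=\mathbf M(\sigma\circ\sqrt{\mathbf a})$, and let $\mathbf s=\sqrt{(\mathbf M\circ\mathbf M)\mathbf a}$ be its vector of standard deviations. Khintchine's inequality [20] gives $\mathbb E|Y_j|\ge s_j/\sqrt2$. By convexity and monotonicity,
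$$\Psi(\mathbf a)\ge\psi^\circ(\mathbb E|\mathbf Y|)\ge\psi^\circ(\mathbf s)/\sqrt2.$$
Monotonicity also gives $\psi^\circ(\mathbf Y)\le\psi^\circ(\mathbf s)\max_{s_j>0}|Y_j|/s_j$. Now apply (4), and apply part (i) to $\mathbf s$.

(iii) For each $j$, take $f_{ju}$ proportional to $\sum_ig_{iju}M_{ji}^2a_i$. The normalizing sum is at least $x_j=\sum_iM_{ji}^2a_i$. Hence $f_{ju}x_j\le\sum_ig_{iju}M_{ji}^2a_i$, and we sum over $j$. ∎

## B Proof of Theorem 5

Scale $\mathbf M$ so that $Q(\mathbf a)\le1$ for all probes. We show that, with probability at least $3/4$,
$$Q(\mathbf h)\le d\,\big(4+\ln(4d^2q)\big)/b.\tag{5}$$
Since $4+\ln(4d^2q)\le8\ln(2dq)$, homogeneity and Lemma 3(ii) then give $\Psi(\mathbf h)^2\le32d^2\ln^2(2dq)\,b^{-1}\max_{\mathbf a}\Psi(\mathbf a)^2$, as required. Below, $i$ ranges over the leaves of the witness, since the other coordinates play no role.

*Averaging the routings.* The leaves below a node $v$ of level $\ell$ have total mass $b^{d-\ell}m_v$. Draw a probe $\mathbf a$ of level $\ell$ by choosing each $i(v)$ independently, with probability proportional to its mass. Then $\mathbb Ea_i=b^{\ell-d}m_i$. For each probe fix a routing $f(\mathbf a)$ with
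$$w_u^{-2}\sum_{i,j}f_{ju}(\mathbf a)M_{ji}^2a_i\le1\quad\text{for all }u.\tag{6}$$
Define
$$f^\ell_{iju}=\mathbb E[f_{ju}(\mathbf a)\mid a_i>0],\qquad t^\ell_{iu}=w_u^{-2}\sum_jf^\ell_{iju}M_{ji}^2.$$
Let $v$ be the node of level $\ell$ whose subtree contains $i$. On the event $a_i>0$ we have $a_i=m_v$. Keeping only the terms of $i$ in (6) and conditioning on this event gives the first inequality below. Taking the expectation of all of (6) gives the second:
$$t^\ell_{iu}\le\frac1{m_v},\qquad\sum_im_it^\ell_{iu}\le b^{d-\ell}.\tag{7}$$

*The pigeonhole step.* For $0\le\ell<d$, put
$$g^\ell_{iju}=\min\Big(f^\ell_{iju},\ \max_{k>\ell}f^k_{iju}\Big).$$
The identity $\min(x,y)=x+y-\max(x,y)$ telescopes to
$$\sum_{\ell<d}g^\ell_{iju}=\sum_{\ell\le d}f^\ell_{iju}-\max_{\ell\le d}f^\ell_{iju}.$$
Sum this over the groups $u$ that contain $j$. The first term on the right contributes $d+1$. The second contributes at most $d$, because there are at most $d$ such groups. Hence $\sum_u\sum_\ell g^\ell_{iju}\ge1$, and Lemma 3(iii) gives
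$$Q(\mathbf h)\le\max_u\sum_{\ell<d}Y_{u\ell},\qquad Y_{u\ell}=\sum_ir^\ell_{iu}h_i,\qquad r^\ell_{iu}=w_u^{-2}\sum_jg^\ell_{iju}M_{ji}^2.$$
By construction, $r^\ell_{iu}\le t^\ell_{iu}$ and $r^\ell_{iu}\le\sum_{k>\ell}t^k_{iu}$.

*Concentration.* Fix $u$ and $\ell$, and condition on the selected nodes of level $\ell$. Then $Y_{u\ell}$ is a sum of independent terms, one for each slot of each such node $v$. The selected leaves that descend from one slot have total mass exactly $m_v/b$. By the first inequality in (7), each term therefore lies in $[0,1/b]$.

Each leaf is selected with conditional probability at most $b^{\ell-d}$. By the second inequality in (7), the conditional mean of $Y_{u\ell}$ is at most
$$\sum_ib^{\ell-d}m_i\sum_{k>\ell}t^k_{iu}\le\sum_{k>\ell}b^{\ell-k}\le\frac2b.$$
Thus (3) gives $\Pr(bY_{u\ell}>4+t)\le e^{-t}$. There are at most $dq$ groups, hence at most $d^2q$ pairs $(u,\ell)$. A union bound with $t=\ln(4d^2q)$ proves (5). ∎

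## C Proof of Theorem 6

(i) The tree $T(b,d)$ is itself a $b$-witness, with masses $m_v=w_v^2=b^{d-\ell}$ at level $\ell$ and one node per bundle. A probe of level $\ell$ satisfies $\phi^\circ(\sqrt{\mathbf a})\le1$, since the restriction of $\sqrt{\mathbf a}$ to each group of that level has norm $w_v$.

Exactly $b^\ell$ nodes of level $\ell$ are selected. Hence $\phi(\sqrt{\mathbf h})=(d+1)b^d$ and $\|\sqrt{\mathbf h}\|^2=b^d$, which gives $\phi^\circ(\sqrt{\mathbf h})\ge1/(d+1)$. By (2), $\Psi(\mathbf h)\ge1/(d+1)$ always, and $\Psi(\mathbf a)\le D$ for every probe. Apply Theorem 5 and use $\sqrt b=p^{1/(4d)}$.

(ii) The set $\mathcal F$ contains the ball of radius $r=p^{1/4}$. It lies in the ball of radius $\sum_\ell b^{(d+\ell)/2}\le4\sqrt p$. By (1), the hypothesis says that $\|\mathbf P_{\mathcal F}(\mathbf y)-\mathbf P_{\mathcal F'}(\mathbf y)\|\le\|\mathbf y\|/(16r)$.

Every $\mathbf y\in\mathcal F$ is therefore within $r/4$ of $\mathcal F'$. Thus $\mathcal F\subseteq\mathcal F'+\frac14\mathcal F$, and comparing support functions gives $\frac34\mathcal F\subseteq\mathcal F'$.

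Every $\mathbf y\in\mathcal F'$ satisfies $\|\mathbf y\|\le4\sqrt p+\|\mathbf y\|/2$, so it is within $r/2$ of $\mathcal F$. Thus $\mathcal F'\subseteq\frac32\mathcal F$. The distortion is at most $2$, and part (i) applies.

(iii) Let $J$ be the features of the first copy, and let $\mathbf X_J$ be the corresponding columns. The least singular value of an $N\times n$ standard Gaussian matrix is at least $\sqrt N-\sqrt n-t$ with probability at least $1-e^{-t^2/2}$ [6]. So, except with probability $e^{-N/32}$, the columns of $\mathbf R=\mathbf X_J(\mathbf X_J^T\mathbf X_J)^{-1}$ have norm at most $4/\sqrt N$.

Given such an $\mathbf X_J$, the entries of $\mathbf X_{J^c}^T\mathbf R$ are centered Gaussians of variance at most $16/N$. There are at most $p^2$ of them. Except with probability $2/p$, all their squares are at most $96\ln(p)/N$. Fix an $\mathbf X$ with these properties.

Use the witness of part (i) on $J$. A probe has $\sum_ia_i\le b^{2d}\le N/4$. For $\mathbf z=\sigma\circ\sqrt{\mathbf a}$, the vector $\mathbf X^T\mathbf R\mathbf z$ equals $\mathbf z$ on $J$, and its other entries have variance at most $24\ln p$. All leaves have weight $1$, so $\phi^\circ\le\|\cdot\|_\infty$. By (4),
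$$\mathbb E_\sigma\,\phi^\circ(\mathbf X^T\mathbf R\mathbf z)\le1+7\ln(2p)\le8\ln(2p).$$
For $\mathbf z=\sigma\circ\sqrt{\mathbf h}$, restricting to $J$ gives $\phi^\circ(\mathbf X^T\mathbf R\mathbf z)\ge1/(d+1)$. Given any simulator, apply Theorem 5 with $\mathbf M=s\mathbf X'^T\mathbf R$. ∎

## D Proof of Lemma 7

(i) Merge identical groups. Join each non-leaf node to a child with the most features. This partitions the forest into paths. Any other child has at most half the features of its parent, so each feature meets at most $L$ paths.

Fix a path $\pi$. Let $\tau_j$ be the total weight of the groups of $\pi$ that contain $j$. The contribution of $\pi$ to $\phi$ is
$$\phi_\pi(\beta)=\int_0^\infty\|\beta_{\{j:\tau_j>t\}}\|\,dt.$$
For $r\in\mathbb Z$, let $H_r=\{j:2^r\le\tau_j<2^{r+1}\}$. For $t\in[2^{r-1},2^r)$, the integrand is at least $\|\beta_{H_r}\|$. Together with the triangle inequality, this gives
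$$\sum_r2^{r-1}\|\beta_{H_r}\|\le\phi_\pi(\beta)\le\sum_r\phi_\pi(\beta_{H_r})\le\sum_r2^{r+1}\|\beta_{H_r}\|.$$
Define $\phi_1$ by replacing each path with its nonempty sets $H_r$, with weights $2^{r-1}$. These sets are disjoint, so each path contributes one layer. If another path hangs below $\pi$, then $\tau$ is constant on its top group, which therefore lies in a single $H_r$. Thus $\phi_1$ is tree structured.

(ii) Work in the forest of $\phi_1$, with identical groups arranged in a chain. Let $\widetilde G_v$ be $G_v$ minus the groups of all proper descendants of weight at least $w_v$. Let $\phi_2$ use the nonempty sets $\widetilde G_v$ with the same weights. Clearly $\phi_2\le\phi_1$.

Suppose that $u$ is a proper descendant of $v$ and that $\widetilde G_u$ meets $\widetilde G_v$. Then every node after $v$ on the path to $u$ has weight less than $w_v$. Every node below $u$ that contains a feature of $\widetilde G_u$ has weight less than $w_u$. Hence $\widetilde G_u\subseteq\widetilde G_v$ and $w_u<w_v$. This proves the structural claims.

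Finally, let $j\in G_v$. Among the nodes in the subtree of $v$ that contain $j$, let $u$ be the lowest one of maximum weight. Then $j\in\widetilde G_u$ and $w_u\ge w_v$. Consequently $w_v\|\beta_{G_v}\|\le\sum_uw_u\|\beta_{\widetilde G_u}\|$, where $u$ runs over the subtree of $v$. Each $u$ lies in at most $L$ subtrees, so $\phi_1\le L\phi_2$. ∎

## E Proofs of Lemma 8, Theorem 9 and Corollary 10

**Lemma 8(i).** Consider a successful call $\mathrm{Prune}(v,k)$. The sets $H_x$ partition $G_v$, and each subtree treated in line 6 lies inside one of them. By induction, the output is tree structured and has $k$ layers. The output groups come from distinct nodes $x$, and $H_x\subseteq G_x$. Thus $\phi_3\le\phi_2$.

The nodes of $Z$ whose groups meet $H_x$ are of three kinds.

- The small nodes of the piece have total mass less than $Bm_x$.
- The nodes on the path from $v$ to $x$ have total mass at most $2m_v<2Bm_x$.
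- Each remaining node $y$ is a large node of the piece that survived its own visit. So $Bm_y$ is at most the mass of the small nodes of the piece below $y$. Each small node has at most $L$ ancestors, so these nodes $y$ have total mass at most $Lm_x$.

The three kinds together have mass at most $4Bm_x$. Each feature lies in at most $L$ groups, so the Cauchy–Schwarz inequality gives
$$\sum_{y\in Z}w_y\|\beta_{G_y}\|\le\sum_x\sum_{y\in Z}w_y\|\beta_{G_y\cap H_x}\|\le\sum_x\sqrt{4Bm_xL}\,\|\beta_{H_x}\|\le3L\sqrt b\sum_xw_x\|\beta_{H_x}\|.$$
Adding the inductive bounds for the subtrees in line 6 proves the claim.

**Lemma 8(ii).** Suppose that $\mathrm{Prune}(v,k)$ fails and $k\ge1$. We choose the children of $v$ in the witness.

Let $S$ be the total mass of the small nodes in the final set $Z'$. All these nodes fail with parameter $k-1$. Every large $x\in Z'$ has small nodes of $Z'$ of total mass at least $Bm_x$ below it. Therefore $S\ge Bm_v$, and the large nodes of $Z'$ have total mass at most $LS/B$.

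*Choosing one scale.* Let $\mu$ be the largest mass of a small node of $Z'$. There are at most $pL\le p^2$ nodes, so those of mass less than $\mu/p^2$ account for at most half of $S$. The other masses are powers of four in $[\mu/p^2,\mu]$ and take at most $L$ values. Hence some set $A$ of small nodes of $Z'$, all of the same mass, has total mass at least $S/(2L)\ge bm_v$. Their groups are disjoint, because masses strictly decrease along paths.

List $A$ in depth-first order. The common mass is a power of two and is at most $m_v/b$. We can therefore cut the list into consecutive bundles of mass exactly $m_v/b$, and collect the bundles into consecutive *blocks* of $b^2$ bundles. Discard the incomplete remainder, and let $t\ge1$ be the number of blocks. Then $S/(2L)\le2tbm_v$, that is, $S\le2tBm_v$.

*Choosing one block.* Say that a node in the subtree of $v$ *covers* a set of nodes if it equals or is an ancestor of one of them. Define the cost of a block as
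$$\text{(mass of the large nodes covering the block)}+\frac1b\sum_{\text{its bundles}}\text{(mass of the small nodes covering the bundle)}.$$
If a node covers several consecutive intervals of the list, then it covers the first element of each of them except possibly the earliest. The large nodes covering one element have total mass at most $2m_v$, and the small ones have total mass at most $2m_v/B$. So the costs of all blocks sum to at most
$$\frac{LS}B+2tm_v+\frac1b\Big(S+tb^2\,\frac{2m_v}B\Big)\le(2L+2+4L+1)\,tm_v\le9Ltm_v.$$
Choose a block of cost at most $9Lm_v$. Make its nodes the children of $v$, and arrange its bundles in $b$ slots. Given that $v$ is selected, each bundle is selected with probability $1/b$. Hence the union of the paths from $v$ to its selected children has expected mass at most $9Lm_v$.

*The witness.* Start at a root $o$ for which $\mathrm{Prune}(o,d)$ fails, and repeat this construction $d$ times. Identify each node of level $d$ with one feature of its group. The nodes of each level have disjoint groups, so these features are distinct. For the same reason, every probe satisfies $\phi_2^\circ(\sqrt{\mathbf a})\le1$.

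Let $W$ be the total mass of the nodes of the forest whose groups meet the support of $\mathbf h$. Such a node lies either on a path from a selected node to a selected child, or on the path from a selected node of level $d$ down to its feature. The selected nodes of each level have total mass $m_o$. Thus $\mathbb EW\le(9Ld+2)m_o\le11Ld\,m_o$.

With probability at least $1/2$ we have $W\le22Ld\,m_o$. Since $\|\sqrt{\mathbf h}\|^2=m_o$, the Cauchy–Schwarz inequality then gives
$$\phi_2(\sqrt{\mathbf h})\le\sqrt{WLm_o}\le5L\sqrt d\,m_o.$$
Hence $\phi_2^\circ(\sqrt{\mathbf h})\ge m_o/\phi_2(\sqrt{\mathbf h})\ge1/(5L\sqrt d)$. ∎

**Theorem 9.** A $b$-witness of height $k$ has at least $b^{2k}$ leaves. By Lemma 8(ii), failure therefore implies $b^{2k}\le p$. In particular, $b_*=2$ if $d\ge L$, and $b_*\le2p^{1/(2d)}$ in all cases. Lemmas 7 and 8(i) give $\phi_3\le\phi\le D_d\phi_3$, which proves (i).

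The normal form has at most $pL$ nodes and takes $O(pL)$ operations to compute. For each of the $O(L)$ values of $b$, we tabulate success or failure for all nodes and all $k\le L$. Each entry takes time linear in the size of a subtree, and each node lies in at most $L$ subtrees. The total is $O(pL^4)$.

For (ii), if $b_*=2$ then $D_d\le17L^2$, and $D\ge1$ suffices. Otherwise $d<L$, and the value $b=b_*/2$ fails. Take the witness of Lemma 8(ii). Since $\phi^\circ\le\phi_2^\circ\le4L\phi^\circ$, inequality (2) gives $\Psi(\mathbf a)\le D$ for all probes. It also gives $\Psi(\mathbf h)\ge1/(20L^2\sqrt d)$ with probability at least $1/2$. This event intersects the event of Theorem 5, so
$$D\ge\frac{\sqrt{b_*/2}}{120L^2d^{3/2}\ln(2dq)}\ge\frac{c\,D_d}{L^6\ln(2q)}.\qquad∎$$

**Corollary 10.** The upper bounds follow from Theorem 9(i). For the lower bounds, take $b=\lfloor p^{1/(2d)}\rfloor$. If $b\ge2$, use $T(b,d)$, put the remaining features in singleton groups, and let $\mathbf X=\mathbf I$. The proof of Theorem 6(i) applies unchanged and gives $D\ge c\,p^{1/(4d)}/(d^2\ln(2dq))$. If $b<2$, this bound is trivial. Both claims follow. ∎

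## F Proof of Theorem 11

**Part (i).** At the cost of a factor $\sqrt2$ in distortion, assume that all masses $m_v=w_v^2$ are powers of two. View each feature as an edge between its two groups. If it lies in only one group, give it a dummy second endpoint of mass $0$. Make the graph bipartite by giving each group a left copy and a right copy, and placing the heavier endpoint of each edge on the left, with ties broken arbitrarily.

A *test* consists of a set $E$ of edges and a choice of one side, called the root side. It defines a two-layer tree on fresh copies of the columns in $E$. The root group is $E$, and its mass $m(E)$ is the total mass of the endpoints of $E$ on the root side. Each endpoint $y$ of positive mass on the other side gives a child group, which consists of its edges in $E$ and has mass $m_y$. Weights are the square roots of the masses.

The simulator is the forest formed by the tests (T1)–(T4) below. For edge loads $\mathbf a\ge0$, let $\operatorname{cong}'(\mathbf a)$ be its congestion when each copy of an edge carries the load of that edge. Any routing in the original model induces one in each test, so $\operatorname{cong}'\le\operatorname{cong}$. Put $\Delta=p^{1/4}+1$. By Lemma 3(i), it suffices to show that $\operatorname{cong}'(\mathbf a)\le1$ implies $\operatorname{cong}(\mathbf a)\le C\Delta\ln(2p)$.

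Assume that $\operatorname{cong}'(\mathbf a)\le1$. Every test then gives
$$\sum_y\big(\text{load of }E\text{ at }y-m_y\big)_+\le m(E),\tag{8}$$
where $y$ runs over the side opposite to the root side. This remains true when loads are decreased.

**(T1)** *For each left vertex $v$, take all its edges, with root side left.*

Let $a_{vy}$ be the total load between $v$ and $y$. Route the excess $(a_{vy}-m_y)_+$ to $v$. By (8), $v$ receives at most $m_v$. We may now assume that $a_{vy}\le m_y$. Next, route to $v$ all its edges with $m_y<m_v/p$, which adds at most $m_v$.

Sort the other edges into classes according to the pair $(m_v,m_y)$. Each vertex meets $O(\ln(2p))$ classes, so it suffices to route one class with congestion $O(\Delta)$. Normalize its right masses to $1$ and its left masses to $\alpha\ge1$. From now on, edges and neighbors are taken within this class, and the degree of a vertex is its number of neighbors. None of these notions depends on $\mathbf a$.

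**(T2)** *Take the edges at right vertices of degree greater than $\Delta^2$, with root side right.*

Here $m(E)\le p/\Delta^2\le\Delta^2$. A left vertex keeps these edges if their load at that vertex is at most $\Delta\alpha$. By (8), at most $2\Delta$ left vertices remain. Route their edges in $E$ to the right. Each right vertex receives at most $2\Delta$.

**(T3)** *Take the edges at left vertices of degree greater than $\Delta$, with root side left.*

Here $m(E)\le\Delta^3\alpha$. Every left vertex of degree at most $\Delta$ keeps its remaining edges, whose load is at most $\Delta$.

**(T4)** *For each right vertex $x$ of degree between $1$ and $\Delta^2$, take the edges at the neighbors of $x$, with root side left.*

Here $m(E)\le\Delta^2\alpha$.

The edges not yet routed have left degree greater than $\Delta$ and right degree at most $\Delta^2$. Repeatedly remove a vertex whose remaining load is at most $2\Delta$ times its mass, and route its remaining edges to it. Suppose that this process stops at a nonempty subgraph, with $k$ right vertices.

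By (8) for (T3), we have $k(2\Delta-1)\le\Delta^3\alpha$, so $k\le\Delta^2\alpha$. Take a right vertex $x$ of the subgraph. Since $a_{vx}\le1$, it has more than $2\Delta$ neighbors in the subgraph, and their total load exceeds $4\Delta^2\alpha$. Thus the left side of (8) for the test (T4) of $x$ exceeds $4\Delta^2\alpha-k\ge3\Delta^2\alpha$. This is a contradiction, so the process routes every edge.

The tests (T1)–(T3) use at most $3p$ columns in total. There are at most $p$ tests (T4), each with at most $p$ columns.

**Part (ii).** Write $n=k^2$, so that $\sqrt k=p^{1/8}$. By Lemma 7(i), we may assume that the simulator has $\Lambda=\lfloor\log_2q\rfloor+1$ layers and distortion $4D$. Take $\mathbf M$ as in (2).

If $\mathbf a$ is the indicator of a row, then $\phi^\circ(\sqrt{\mathbf a})\le1$, because each entry can be assigned to its column. The same holds for the indicator of a column. By Lemma 3(ii), all these vectors satisfy $Q(\mathbf a)\le32\Lambda D^2$. Put $K=32\Lambda^2D^2$.

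For each row $r$, fix an optimal routing for its indicator. Let $\rho(r,j)$ be a group that receives at least a $1/\Lambda$ fraction of feature $j$ in this routing. Define $\gamma(s,j)$ in the same way for each column $s$. Give the triple $(r,s,j)$ the load $M^2_{j,(r,s)}$. Then, for every group $u$:

- for each $r$, the triples in row $r$ with $\rho=u$ have total load at most $Kw_u^2$;
- for each $s$, the triples in column $s$ with $\gamma=u$ have total load at most $Kw_u^2$.

The two groups of a triple both contain $j$, so they are nested. We treat the triples with $G_\gamma\subseteq G_\rho$. The others are handled by exchanging rows and columns.

Let $A^u_{rs}$ be the total load of the treated triples at position $(r,s)$ with $\rho=u$, divided by $Kw_u^2$. The matrix $A^u$ has row sums at most $1$, and hence total sum at most $k^2$. Call a column *heavy for $u$* if its sum in $A^u$ exceeds $k$, and *light* otherwise. At most $k$ columns are heavy for $u$. Send a triple to $\rho$ if its column is light for $\rho$, and to $\gamma$ otherwise.

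Split the rows into $k$ sets of size $k$, and choose one row uniformly and independently from each set. Call the result $I$. Choose a set $J$ of columns independently in the same way. Let $\mathbf h$ now denote the indicator of $I\times J$. We apply (3) three times for each $u$, each time with failure probability at most $e^{-t}$.

1. The number of heavy columns in $J$ has mean at most $1$, so it is at most $2+t$.
2. The sum $k^{-1}\sum_{s\in J\text{ light}}\sum_rA^u_{rs}$ has independent terms in $[0,1]$ and mean at most $1$, so it is at most $2+t$.
3. Given $J$, the sum $\sum_{r\in I}\sum_{s\in J\text{ light}}A^u_{rs}$ has independent terms in $[0,1]$, and its mean is the sum in item 2. So it is at most $4+3t$.

There are at most $\Lambda q$ groups. With $t=\ln(7\Lambda q)$, some choice of $I$ and $J$ satisfies all these bounds and their counterparts for the other triples. Fix such a choice.

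Consider the treated triples in $I\times J$ that are sent to a group $u$. By item 3, those with a light column have total load at most $(4+3t)Kw_u^2$. The rest have $\gamma=u$, and their column is heavy for some group that contains $G_u$. At most $\Lambda$ groups contain $G_u$. By item 1, these triples lie in at most $\Lambda(2+t)$ columns, and each column contributes at most $Kw_u^2$.

Since $t=O(\Lambda)$, Lemma 3(iii) gives $Q(\mathbf h)\le C\Lambda^4D^2$. Lemma 3(ii) then gives $\Psi(\mathbf h)^2\le C\Lambda^5D^2$. On the other hand, $\phi(\sqrt{\mathbf h})=2k^{3/2}$ and $\|\sqrt{\mathbf h}\|^2=k^2$. By (2), $\Psi(\mathbf h)\ge\phi^\circ(\sqrt{\mathbf h})\ge\sqrt k/2$. Therefore $D\ge c\,p^{1/8}/\Lambda^{5/2}$. ∎
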